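# SPARE: Sharp Limits on Improving the Variance and Robustness of History-Calibrated Model Evaluation

Claude

*Autonomous unpublished manuscript*

## Abstract

HERO (Ruan et al., 2026) estimates the mean $\mu$ of a binary gold label from noisy silver labels. It learns each labeler's sensitivity and specificity from a large history, assumes that labelers err independently, and uses prompt features as control variates. We determine how much further its variance can be reduced, and what it costs to remove the independence assumption. Our results are asymptotic. They assume a history much larger than the current round, finitely many prompt categories, and reliabilities that do not depend on the round or the category.

Under independence, if the category explains a fraction $r$ of the gold-label variance, the largest possible improvement on HERO is exactly the factor $1+r/\{(1-r)\min(\mu,1-\mu)\}$. We then introduce SPARE (Stratified, Projected And Robust Evaluation), which stays consistent under arbitrary dependence among labelers. We measure the price of this protection by the variance inflation over HERO when labelers are in fact independent and no covariate is used. We find the worst-case price exactly, for every $\mu$ and every panel size, and prove it unavoidable in the local minimax sense. At $\mu=1/2$ it is about $1.30$ for three labels per instance and never exceeds $1.53$. If every $d$ labelers are assumed independent, the worst-case price over all panel sizes is $1+\exp\{-\frac32(\pi^2d)^{1/3}+O(\log d)\}$ for each fixed $\mu$.

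## 1 Introduction

### 1.1 Motivation and Contribution

An organization that evaluates generative models round after round learns a great deal about its labelers. Ruan et al. [1] turn this knowledge into a two-step estimator. HERO-1 maximizes a Dawid–Skene likelihood [2] with reliabilities fixed at their historical estimates. HERO-2 then subtracts a control variate from the score. They prove that both estimators are asymptotically normal and that the second has no larger variance. They give no lower bound.

This leaves two questions. *First*, how much variance is left to remove? *Second*, how much of HERO's precision rests on an assumption that history cannot certify? The case for transferring reliabilities is that they belong to the labeler. Dependence among labelers' errors, however, can also come from the task or from the way the panel works, and it is well documented for automated judges [3, 4].

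One might expect independence to be expensive to give up. With $k$ independent labelers of fixed quality, the likelihood recovers each gold label with error exponentially small in $k$, whereas a weighted average has mean squared error of order $1/k$. We show that, for estimating the mean, the price is bounded uniformly in $k$. In the setting of Section 1.2, our contributions are as follows.

- We derive a local minimax lower bound for each order $d$ of assumed independence, and an explicit estimator whose limiting variance equals it (Theorem 1).
- We find the largest factor by which HERO-2 can be improved under full independence (Theorem 2).
- We find the exact worst-case price of assuming no independence (Theorem 3). The proof uses a sharp inequality for combining $\chi^2$-information about a biased bit (Lemma 2).
- We determine how fast the worst-case price tends to one as $d$ grows, including the constant in the exponent (Theorem 4).

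Appendix B compares these results with earlier work.

### 1.2 Target Parameter and Dependence Models

A current instance has a prompt category $X$ in a finite set, an unobserved gold label $Y\in\{0,1\}$, a randomly assigned panel $A$ of labelers, and binary silver labels $Z=(Z_j)_{j\in A}$. Write $w_x=\Pr(X=x)$ and $p_x=\Pr(Y=1\mid X=x)$. The target is $\mu=\sum_xw_xp_x$. We also set
$$v=\mu(1-\mu),\qquad \mu_*=\min(\mu,1-\mu),\qquad r=\operatorname{Var}(p_X)/v .$$

Labeler $j$ has the same sensitivity $\alpha_j$ and specificity $\beta_j$ in every round and category, as in the simulations of [1]. The history is large enough that $(w,\alpha,\beta)$ is known to first order. We consider nested models for the labels given $(X,A,Y)$.

| Model | Restriction on the joint law of the labels |
|---|---|
| $\mathcal M_\infty$ | All labels are independent, as in HERO |
| $\mathcal M_d$ | Every set of at most $d$ labels is independent |
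| $\mathcal M_1$ | None |

*Table 1. Dependence models.*

## 2 Bias and Variance under Labeler Dependence

Consider three labelers with $\alpha_j=\beta_j=0.8$ who worked independently in the past. Suppose that they now always return the same label, with unchanged reliabilities. That label is positive with probability $q=0.2+0.6\mu$. HERO-1 converges to the maximizer of
$$q\log(0.008+0.504\,t)+(1-q)\log(0.512-0.504\,t),$$
which is $t=(4+13\mu)/21$. A defect rate of $5\%$ is reported as $22\%$, although every labeler is perfectly calibrated.

The Rogan–Gladen correction [5] of the average label, $(\bar Z-0.2)/0.6$, is unbiased whatever the dependence. It pays for this in variance when the labelers really are independent. At $\mu=0.5$ its asymptotic variance is $0.398$, against $0.378$ for HERO-1. At $\mu=0.05$ the two values are $0.196$ and $0.109$. We ask how large this ratio can be for the best robust estimator, over all labeler pools.

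## 3 Method: Stratified, Projected And Robust Evaluation (SPARE)

### 3.1 Historical and Current Data

The $N$ historical instances supply estimates $(\hat w,\hat\alpha,\hat\beta)$. The current data are $(X_i,O_i)_{i=1}^n$, where $O=(A,Z)$.

Let $P_y$ be the law that $O$ would have given $Y=y$ if the labelers were independent. For $t\in(0,1)$ put
$$P_t=tP_1+(1-t)P_0,\qquad \psi_t=(P_1-P_0)/P_t ,$$
and write $E_t$ for expectation under $P_t$. The function $\psi_t$ is HERO's score.

### 3.2 SPARE Step 1: Bias Removal via Score Projection

Let $\mathcal P_d$ be the space of functions of $O$ that, on each panel, are polynomials of degree at most $d$ in the labels. Given $(X,Y)$, such a function has the same mean throughout $\mathcal M_d$ as under independence.

Let $\psi_{d,t}$ be the orthogonal projection of $\psi_t$ onto $\mathcal P_d$ in $L^2(P_t)$, and define
$$I_d(t)=E_t\psi_{d,t}^2,\qquad g_{d,t}=t+\psi_{d,t}/I_d(t).$$
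For every $t$, the value $g_{d,t}(O)$ is an unbiased proxy for $Y$ in $\mathcal M_d$ (Lemma 1). For $d=1$ it is a weighted Rogan–Gladen correction. For $d=\infty$ the projection leaves the score unchanged.

### 3.3 SPARE Step 2: Variance Reduction via Stratified Scores

HERO-2 evaluates every score at one common prevalence. SPARE evaluates it at the prevalence of the instance's own category.

Let $\hat g$ denote $g$ computed from $(\hat\alpha,\hat\beta)$, and let $n_x$ be the number of current instances in category $x$. Let $t_x$ be the mean of $\hat g_{d,1/2}(O_i)$ over these instances, clipped to $[1/n,1-1/n]$. The estimator is
$$\hat\mu_d=\sum_x\frac{\hat w_x}{n_x}\sum_{i:X_i=x}\hat g_{d,t_x}(O_i),$$
where an empty category contributes zero.

When the labelers are independent, the asymptotic variances of SPARE, HERO-1 and HERO-2 are
$$V_d=\sum_x\frac{w_x}{I_d(p_x)},\qquad V_{\rm H1}=\frac1{I_\infty(\mu)},\qquad V_{\rm H2}=V_{\rm H1}-rv. \tag{1}$$
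The first formula is part of Theorem 1. The other two follow from [1, Theorems 2 and 3], because $E[\psi_\mu\mid X]=(p_X-\mu)I_\infty(\mu)$. Here HERO-2 uses the category indicators, which are its best control variates based on $X$.

### 3.4 Theoretical Guarantees

We summarize the results here. Appendix A gives the formal statements and proofs.

*Optimality.* SPARE is asymptotically normal throughout $\mathcal M_d$. Near any law with independent labelers, $V_d$ is a local minimax lower bound in $\mathcal M_d$ (Theorem 1). Ratios of the variances in (1) therefore describe limits on all estimators.

*Room for improvement.* For given $\mu$ and $r$, the supremum of $V_{\rm H2}/V_\infty$ is $1+r/\{(1-r)\mu_*\}$ (Theorem 2).

*Price of robustness.* Define
$$K_{d,k}(\mu)=\sup\frac{I_\infty(\mu)}{I_d(\mu)},\qquad K_d(\mu)=\sup_kK_{d,k}(\mu).$$
The first supremum is over all labeler pools and assignment designs with at most $k$ labels per instance. Without covariates, the ratio inside it equals $V_d/V_{\rm H1}$. Theorems 3 and 4 give
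$$K_1(\mu)=\sup_{u>0}\frac{\mu_*+1/u}{\mu_*+1/(e^u-1)},\qquad \log\{K_d(\mu)-1\}=-\tfrac32(\pi^2d)^{1/3}+O_\mu(\log d).$$

## 4 Numerical Illustration

Table 2 evaluates the formula of Theorem 3. The case studies in [1] use between three and seven labels per instance.

| $\mu_*$ | $k=2$ | $k=3$ | $k=7$ | any $k$ |
|---|---|---|---|---|
| 0.50 | 1.21 | 1.30 | 1.42 | 1.53 |
| 0.25 | 1.33 | 1.49 | 1.72 | 1.93 |
| 0.05 | 1.91 | 2.48 | 3.43 | 4.45 |

*Table 2. Worst-case price $K_{1,k}(\mu)$ of assuming no independence.*

For a win rate of one half, with three labels per instance and no covariate, independence is worth at most $30\%$ more instances. For rare safety violations it can be worth much more.

To see the effect of Step 2, take three independent labelers with $\alpha_j=\beta_j=0.8$ and two equally likely categories with $p_x\in\{0.05,0.95\}$. Then $V_{\rm H1}=0.378$, $V_{\rm H2}=0.176$, $V_\infty=0.109$ and $V_1=0.196$. Relative to HERO-2, one can either cut the variance by $38\%$ or drop independence at a cost of $11\%$.

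*Limitation.* The statistical results fix the labeler pool and let $n\to\infty$ with $N/n\to\infty$. Suprema over pools are taken afterwards. Prices are measured at laws where independence holds, and the variance under actual dependence can be larger. Theorem 4 concerns large panels and is not a numerical guide for small $d$. Like HERO, SPARE has no protection against drift in the individual reliabilities.

## References

[1] X. Ruan, Z. Zhao, W. Wei, Y. Zhang, Z. Zheng, S. Huang, J. Wang. HERO: Improving the reliability and sensitivity of generative model evaluation using historical data. arXiv:2606.29784, 2026.

[2] A. P. Dawid, A. M. Skene. Maximum likelihood estimation of observer error-rates using the EM algorithm. *Applied Statistics*, 1979.

[3] G. Kohli. Nine judges, two effective votes: Correlated errors undermine LLM evaluation panels. arXiv:2605.29800, 2026.

[4] K. Balasubramanian, A. Podkopaev, S. P. Kasiviswanathan. Dependence-aware label aggregation for LLM-as-a-judge via Ising models. arXiv:2601.22336, 2026.

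[5] W. J. Rogan, B. Gladen. Estimating prevalence from the results of a screening test. *American Journal of Epidemiology*, 1978.

[6] R. D. Gill, B. Y. Levit. Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli*, 1995.

[7] A. E. Ingham. A note on Fourier transforms. *Journal of the London Mathematical Society*, 1934.

[8] A. F. Vaz, R. Izbicki, R. B. Stern. Quantification under prior probability shift: the ratio estimator and its extensions. *JMLR*, 2019.

[9] B. T. W. Chow. A semiparametric efficient approach to label shift estimation and quantification. arXiv:2211.04274, 2022.

[10] Y. T. Chen, S. Lu, S. Li, M. Guo, S. Li. Efficient inference for noisy LLM-as-a-judge evaluation. arXiv:2601.05420, 2026.

[11] F. E. Dorner, V. Y. Nastl, M. Hardt. Limits to scalable evaluation at the frontier: LLM as judge won't beat twice the data. *ICLR*, 2025.

[12] M. S. Pepe, H. Janes. Insights into latent class analysis of diagnostic test performance. *Biostatistics*, 2007.

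[13] N. Egami, S. Shin. Debiased inference for AI-generated data without gold-standard labels. arXiv:2608.18294, 2026.

[14] G. Chamberlain. Asymptotic efficiency in estimation with conditional moment restrictions. *Journal of Econometrics*, 1987.

[15] E. Abbe, E. Boix-Adserà. Subadditivity beyond trees and the chi-squared mutual information. arXiv:1902.02431, 2019.

[16] I. Sutskover, S. Shamai, J. Ziv. Extremes of information combining. *IEEE Transactions on Information Theory*, 2005.

[17] T. Schramm, A. S. Wein. Computational barriers to estimation from low-degree polynomials. *Annals of Statistics*, 2022.

[18] I. Diakonikolas, P. Gopalan, R. Jaiswal, R. Servedio, E. Viola. Bounded independence fools halfspaces. *SIAM Journal on Computing*, 2010.

[19] D. Kane, J. Nelson, D. Woodruff. On the exact space complexity of sketching and streaming small norms. *SODA*, 2010.

[20] P. Gopalan, D. Kane, R. Meka. Pseudorandomness via the discrete Fourier transform. *FOCS*, 2015.

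[21] E. Hille. Contributions to the theory of Hermitian series II. *Transactions of the AMS*, 1940.

## Appendix A. Theoretical Guarantees of SPARE

We work under two assumptions. Lemma 1 and Theorem 1 identify the best achievable variance. Lemma 2 is the inequality behind the exact constants in Theorems 2 and 3. Lemmas 3–5 build the polynomial approximation needed for Theorem 4.

**Assumption 1 (Sampling and history).** Current instances are i.i.d. and independent of the history. All $w_x$ are positive, and all $p_x,\alpha_j,\beta_j$ lie in $(0,1)$. The panel $A$ is drawn from a finite pool, has a known law, and is independent of $(X,Y)$. Some labeler with $\alpha_j+\beta_j\ne1$ is assigned with positive probability. The estimates $(\hat w,\hat\alpha,\hat\beta)$ have error $O_p(N^{-1/2})$, and $N/n\to\infty$.

If $w$, $\alpha$ and $\beta$ are common to both rounds, then under the randomized gold routing of [1] the required estimates are sample proportions. They need no independence among labelers. The historical prevalences are not assumed to be related to the current $p_x$.

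**Assumption 2 (Model $\mathcal M_d$).** Given $(X,A,Y)$, each $Z_j$ with $j\in A$ is Bernoulli with mean $\alpha_jY+(1-\beta_j)(1-Y)$, and every set of at most $d$ labels is independent.

### A.1 The best achievable variance

For $g\in\mathcal P_d$ we have
$$E_1g-E_0g=E_t[g\psi_t]=E_t[g\psi_{d,t}]. \tag{2}$$
Taking $g=1$ gives $E_t\psi_{d,t}=0$. Taking $g=\mathbf 1\{j\in A\}Z_j$ for an informative labeler gives $I_d(t)>0$.

**Lemma 1 (Unbiased proxies).** *Under Assumptions 1 and 2, $E[g_{d,t}(O)\mid X,Y]=Y$ for every $t\in(0,1)$. Moreover, $V_d\le 1/I_d(\mu)-rv$.*

*Proof.* Since $g_{d,t}\in\mathcal P_d$, its conditional mean can be computed under $P_Y=\{1+(Y-t)\psi_t\}P_t$. It equals $t+(Y-t)E_t[\psi_t\psi_{d,t}]/I_d(t)=Y$.

Now let $g=g_{d,\mu}$. By (2), $\operatorname{Cov}_t(g,\psi_{d,t})=1$, so Cauchy–Schwarz gives $\operatorname{Var}_tg\ge1/I_d(t)$. With independent labelers, the law of total variance then gives
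$$1/I_d(\mu)=\operatorname{Var}_\mu g=\sum_xw_x\operatorname{Var}_{p_x}g+\operatorname{Var}(p_X)\ge V_d+rv.\qquad\square$$

**Theorem 1 (Asymptotic normality and local minimax bound).** *Let $1\le d\le\infty$ and suppose Assumption 1 holds.*

*(a) Under every law in $\mathcal M_d$,*
$$\sqrt n(\hat\mu_d-\mu)\xrightarrow{d}\mathcal N\Big(0,\ \sum_xw_x\operatorname{Var}\{g_{d,p_x}(O)\mid X=x\}\Big).$$
*If the labelers are independent, this variance is $V_d$.*

*(b) Fix a law $Q_0\in\mathcal M_\infty$ with gold mean $\mu$. For small $|\varepsilon|$ there are laws $Q_\varepsilon\in\mathcal M_d$, depending smoothly on $\varepsilon$, with gold mean $\mu+\varepsilon$ and the same $(w,\alpha,\beta)$, design and history as $Q_0$, such that*
$$\liminf_{n\to\infty}\ \inf_{\hat\mu}\ \sup_{|\varepsilon|\le n^{-1/4}}n\,E_{Q_\varepsilon}(\hat\mu-\mu-\varepsilon)^2\ge V_d .$$
*The infimum includes estimators that know $(w,\alpha,\beta)$.*

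*Proof.* (a) Let $F_x$ and $\hat F_x$ be the true and empirical laws of $O$ given $X=x$. The sample space is finite, so $\hat F_x-F_x=O_p(n^{-1/2})$. The function $g_{d,t}$ is smooth in $(t,\alpha,\beta)$ near the true reliabilities.

By Lemma 1, $F_xg_{d,t}=p_x$ for every $t$. Hence $t_x\to p_x$ in probability, and
$$\hat F_x\hat g_{d,t_x}-p_x=(\hat F_x-F_x)g_{d,t_x}+O_p(N^{-1/2})=(\hat F_x-F_x)g_{d,p_x}+o_p(n^{-1/2}).$$
Since $\hat w_x-w_x=o_p(n^{-1/2})$ and $n_x/n\to w_x$, we obtain
$$\hat\mu_d-\mu=\frac1n\sum_i\{g_{d,p_{X_i}}(O_i)-p_{X_i}\}+o_p(n^{-1/2}).$$
The central limit theorem gives the limit law. Under independence $F_x=P_{p_x}$, and $\operatorname{Var}_tg_{d,t}=1/I_d(t)$.

(b) Put $c_x=1/\{V_dI_d(p_x)\}$, so that $\sum_xw_xc_x=1$. Under $Q_\varepsilon$, let category $x$ have prevalence $p_x+\varepsilon c_x$, and let the law of $O$ given $X=x$ and $Y=y$ be
$$P_y-\varepsilon c_x(\psi_{p_x}-\psi_{d,p_x})P_{p_x}.$$
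This is positive for small $|\varepsilon|$. The perturbation integrates every member of $\mathcal P_d$ to zero. It therefore preserves the total mass, the law of $A$, and all marginals of order at most $d$ on each panel. Thus $Q_\varepsilon\in\mathcal M_d$.

The observed law of $O$ given $X=x$ is $(1+\varepsilon c_x\psi_{d,p_x})P_{p_x}$. The Fisher information $\mathcal I(\varepsilon)$ of one observation $(X,O)$ is continuous, and
$$\mathcal I(0)=\sum_xw_xc_x^2I_d(p_x)=1/V_d.$$
The history carries no information about $\varepsilon$. The van Trees inequality [6], with the squared-cosine prior on $[-h,h]$, bounds the maximal mean squared error on that interval from below by $\{n\sup_{|\varepsilon|\le h}\mathcal I(\varepsilon)+\pi^2/h^2\}^{-1}$. Take $h=n^{-1/4}$. $\square$

### A.2 Exact constants

Let $W$ be a finite-valued observation whose laws given $Y=0$ and $Y=1$ have the same support. Define
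$$r(W)=\frac{\operatorname{Var}E[Y\mid W]}{v},\qquad s(W)=\frac{r(W)}{1-r(W)} .$$
Thus $r(W)$ is the $\chi^2$-information between $Y$ and $W$, and $r(X)=r$.

Put $a=\Pr(Y=1\mid W)/\mu$, $b=\Pr(Y=0\mid W)/(1-\mu)$ and $\psi=a-b$. Then
$$a=1+(1-\mu)\psi,\quad b=1-\mu\psi,\quad Ea=Eb=1,\quad E[ab]=1-vE\psi^2=1-r(W).$$
A bar denotes expectation under the tilted law of $W$ with density $ab/\{1-r(W)\}$.

**Lemma 2 (Combining information about a biased bit).**

*(a) $-r(W)/(1-\mu)\le\bar\psi\le r(W)/\mu$.*

*(b) If $W$ and $W'$ are independent given $Y$, then*
$$1+\frac{s(W,W')}{\mu_*}\le\Big(1+\frac{s(W)}{\mu_*}\Big)\Big(1+\frac{s(W')}{\mu_*}\Big).$$

*Proof.* In this proof $r$ and $s$ refer to $W$, and primes refer to $W'$.

(a) Cauchy–Schwarz gives $(E[ab])^2\le E[a^2b]\,E[b]$, that is, $\bar a\ge1-r$. Likewise $\bar b\ge1-r$. These are the two stated bounds.

(b) With respect to the product of its marginals, $(W,W')$ has density
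$$\mu aa'+(1-\mu)bb'=1+v\psi\psi'.$$
The two posterior ratios of the pair are $aa'$ and $bb'$ divided by this density. Taking expectations under the product of the marginals, and applying Jensen's inequality under the product of the tilted laws,
$$1-r(W,W')=E\frac{ab\,a'b'}{1+v\psi\psi'}\ge\frac{(1-r)(1-r')}{1+v\bar\psi\bar\psi'} .$$
By (a), $v\bar\psi\bar\psi'\le rr'(1-\mu_*)/\mu_*$. Taking reciprocals,
$$1+s(W,W')\le(1+s)(1+s')+ss'(1-\mu_*)/\mu_*=1+s+s'+ss'/\mu_*.$$
This rearranges to the claim. $\square$

**Theorem 2 (Largest possible improvement on HERO-2).** *Under Assumption 1 and with independent labelers,*
$$1\le\frac{V_{\rm H2}}{V_\infty}\le\frac{V_{\rm H1}}{V_\infty}\le1+\frac{r}{(1-r)\mu_*}.$$
*For all $\mu,r\in(0,1)$, the right side is the supremum of $V_{\rm H2}/V_\infty$. It is approached with two categories, two labelers and one label per instance.*

*Proof.* The first inequality follows from Lemma 1 and the second from (1). For the third, consider
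$$J(t)=t(1-t)I_\infty(t)=\sum_o\frac{\{P_1(o)-P_0(o)\}^2}{P_1(o)/(1-t)+P_0(o)/t}.$$
Each summand is a multiple of a weighted harmonic mean of $t$ and $1-t$. Hence $J$ is concave, and $J(t)\le J(\mu)\max\{t/\mu,(1-t)/(1-\mu)\}$.

Use the tilted law for $W=X$, and let $\bar p$ be the tilted mean of $p_X$. Since $1/J$ is convex,
$$V_\infty=E\frac{p_X(1-p_X)}{J(p_X)}\ge\frac{v(1-r)}{J(\bar p)}\ge\frac{(1-r)V_{\rm H1}}{\max(\bar a,\bar b)} .$$
Lemma 2(a) gives $\max(\bar a,\bar b)\le1-r+r/\mu_*$, which proves the bound.

For sharpness, assume $\mu\le1/2$ by symmetry. Assign each instance with equal probability to one of two labelers, with $(\alpha,\beta)=(1,\varepsilon)$ and $(\varepsilon^2,1)$. Then
$$2I_\infty(t)=\frac{\varepsilon}{(1-t)\{1-\varepsilon(1-t)\}}+\frac{\varepsilon^2}{t(1-\varepsilon^2t)} .$$
For each fixed $t\in(0,1)$ this is a limit of values at interior reliabilities, so we may use it to bound the supremum.

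Let $p_X$ have mean $\mu$ and take the two values $u$ and $\mu+rv/(\mu-u)$, where $u>0$ is small. Its variance is $rv$. As $u\downarrow0$, we have $1/I_\infty(u)\to0$. The upper value tends to $p^*=\mu+r(1-\mu)$, and its probability tends to $\mu/p^*$.

Now let $\varepsilon\downarrow0$. Then $\varepsilon V_\infty\to2\mu(1-p^*)/p^*$ and $\varepsilon V_{\rm H2}\to2(1-\mu)$. The ratio $V_{\rm H2}/V_\infty$ tends to $p^*/\{\mu(1-r)\}=1+r/\{(1-r)\mu\}$. $\square$

The projection onto $\mathcal P_d$ acts separately on each panel, so $I_d(\mu)$ is the average over $A$ of its values on fixed panels. It therefore suffices to consider one fixed panel when computing $K_{d,k}$. In the rest of the appendix, expectations are taken with independent labelers. We write $\eta=E[Y\mid Z]$, so that $\psi_\mu=(\eta-\mu)/v$.

**Theorem 3 (Exact price of assuming no independence).** *For all $\mu\in(0,1)$ and $k\ge1$,*
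$$K_{1,k}(\mu)=\sup_{u>0}\frac{\mu_*+1/u}{\mu_*+1/\{(1+u/k)^k-1\}},\qquad K_1(\mu)=\sup_{u>0}\frac{\mu_*+1/u}{\mu_*+1/(e^u-1)} .$$
*As $\mu_*\to0$, $K_1(\mu)\sim1/\{\mu_*\log(1/\mu_*)\}$. With covariates and at most $k$ labels per instance, for every $d$,*
$$\frac{V_d}{V_{\rm H2}}\le1+\frac{K_{d,k}(\mu)-1}{1-r}.$$

*Proof.* Pad the panel with uninformative labelers so that it has size $k$. Write $Z_j=1-\beta_j+\delta_jY+e_j$, where $\delta_j=\alpha_j+\beta_j-1$. The errors $e_j$ are uncorrelated with $Y$ and with each other. Hence $\operatorname{Cov}(Z)=\operatorname{diag}(\operatorname{Var}e_j)+v\delta\delta^\top$ and $\operatorname{Cov}(Z,Y)=v\delta$.

The quantity $vI_1(\mu)$ is the fraction of $\operatorname{Var}Y$ explained by linear regression on $Z$. The Sherman–Morrison formula gives
$$vI_1(\mu)=\frac{s}{1+s},\qquad s=\sum_j\frac{v\delta_j^2}{\operatorname{Var}e_j}=\sum_js(Z_j). \tag{3}$$
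The last equality holds because every function of one binary label is linear.

Similarly, $vI_\infty(\mu)=S/(1+S)$ with $S=s(Z)$. Put $u=s/\mu_*$. Lemma 2(b) and the AM–GM inequality give
$$S\le\mu_*\{(1+u/k)^k-1\}\le\mu_*(e^u-1). \tag{4}$$
Since $I_\infty/I_1=(1+1/s)/(1+1/S)$, the upper bounds follow.

For sharpness, let $\mu\le1/2$ and take $k$ labelers with sensitivity $1$ and specificity $\beta$. Direct calculation gives $1+s(Z_j)/\mu=1/(1-\beta)$. The product $\prod_jZ_j$ is sufficient for $Y$, and it has sensitivity $1$ and specificity $1-(1-\beta)^k$. Hence $1+S/\mu=(1-\beta)^{-k}$, and the first inequality in (4) is an equality. Varying $\beta$ gives every $u>0$. By continuity, sensitivities below $1$ approach the same ratio. Letting $k\to\infty$ gives $K_1$.

For the asymptotic formula, put $l=\log(1/\mu_*)$. The choice $u=l+\log l$ gives the lower bound. For the upper bound, fix $\varepsilon\in(0,1)$. If $u\ge(1-\varepsilon)l$, the ratio is at most $1+1/\{(1-\varepsilon)\mu_*l\}$. Otherwise it is at most $(e^u-1)/u\le\mu_*^{\varepsilon-1}$, which is of smaller order.

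Finally, Lemma 1 gives $V_d\le V_{\rm H2}+(K_{d,k}-1)V_{\rm H1}$. Since $V_{\rm H1}\ge v$, we also have $V_{\rm H2}\ge(1-r)V_{\rm H1}$. The last claim follows. $\square$

### A.3 Limited independence

Throughout this subsection,
$$T=\tfrac32(\pi^2d)^{1/3},\qquad\text{equivalently}\qquad d=\frac{8T^3}{27\pi^2}.$$
We take $T$ sufficiently large in terms of $\mu$. Constants $c,C>0$ depend only on $\mu$ and may change from line to line. The norm $\|\cdot\|$ is that of $L^2(P_\mu)$.

Let $f_{yj}$ be the mass function of $Z_j$ given $Y=y$, and put
$$\ell_j=\log\frac{f_{1j}}{f_{0j}}(Z_j),\quad L=\sum_j\ell_j,\quad h_j=1-\sum_z\sqrt{f_{0j}(z)f_{1j}(z)},\quad H=\sum_jh_j .$$
Then $E_0e^{\ell_j/2}=E_1e^{-\ell_j/2}=1-h_j$ and $E_0(e^{\ell_j/2}-1)^2=2h_j$. Also $\eta=\sigma(L+\gamma)$, where $\sigma$ is the logistic function and $\gamma=\log\{\mu/(1-\mu)\}$.

Let $\rho_j=\min(1,|\ell_j|)$. Pointwise,
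$$\max(f_{0j},f_{1j})\rho_j^2\le C(\sqrt{f_{1j}}-\sqrt{f_{0j}})^2,\qquad |f_{1j}-f_{0j}|\le\max(f_{0j},f_{1j})\rho_j .$$
Consequently, any complex function $\phi$ of $Z_j$ with $|\phi|\le\rho_j$ satisfies
$$E_y|\phi|^2\le Ch_j\quad(y=0,1),\qquad|E_1\phi-E_0\phi|\le Ch_j. \tag{5}$$

Our aim is to approximate $\eta$ by a polynomial of degree $d$, uniformly over panels. We clip the log-likelihood ratios, write $\sigma$ as a superposition of sine waves, and approximate each low-frequency wave by a polynomial.

**Lemma 3 (Clipping).** *Suppose $H\le T$. Let $\lambda_j$ be $\ell_j$ clipped to $[-6T,6T]$, and let $\Lambda=\sum_j\lambda_j$. Then*
$$E_\mu e^{-|\Lambda|/2}\le Ce^{-H},\qquad\|\eta-\sigma(\Lambda+\gamma)\|^2\le Ce^{-2T},\qquad\|\Lambda\|\le CT^2 .$$

*Proof.* Let $B_j=\{|\ell_j|>6T\}$. By (5), $P_y(B_j)\le Ch_j$. For $u_j$ equal to either $\ell_j$ or $\lambda_j$,
$$E_1[e^{-u_j/2};B_j]\le e^{-3T}P_1(\ell_j>6T)+E_0[e^{\ell_j/2};\ell_j<-6T]\le Ce^{-3T}h_j. \tag{6}$$
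Hence $E_1e^{-\lambda_j/2}\le1-(1-Ce^{-3T})h_j\le1$, and so $E_1e^{-\Lambda/2}\le\min(1,Ce^{-H})$. The same bound holds for $E_0e^{\Lambda/2}$ by symmetry. This proves the first claim.

Next,
$$|\sigma(L+\gamma)-\sigma(\Lambda+\gamma)|^2\le C(e^{-L/2}+e^{-\Lambda/2})\sum_j\mathbf 1_{B_j}.$$
By independence and (6), the $P_1$-expectation of the right side is at most $CHe^{-3T}$. The argument under $P_0$ is symmetric. This proves the second claim.

Finally, $|\lambda_j|\le6T\rho_j$, so (5) gives $\operatorname{Var}_y\Lambda\le CT^3$ and $|E_1\Lambda-E_0\Lambda|\le CT^2$. Jensen's inequality and the exponential bounds above give $E_0\Lambda\le0\le E_1\Lambda$. The third claim follows. $\square$

**Lemma 4 (Low frequencies have low degree).** *There is a constant $C_0$ with the following property. Suppose*
$$H\le T,\qquad1\le\Omega\le T,\qquad 8H\Omega^2\le d-C_0T^2\log T. \tag{7}$$
*Then for every real $\omega$ with $|\omega|\le\Omega$ there is a complex polynomial $G$ of degree at most $d$ in $Z$ such that $\|e^{i\omega\Lambda}-G\|\le e^{-3T}$.*

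*Proof.* Put $\xi_j=e^{i\omega\lambda_j}$, $m_j=E_0\xi_j$, $\kappa_j=1-|m_j|^2$ and $\kappa=\sum_j\kappa_j$.

Let $u=\min(2/\Omega,|\ell_j|)$. Then $|\xi_j-1|\le\Omega u$, and $|e^{\ell_j/2}-1|\ge1-e^{-u/2}\ge(u/2)e^{-1/\Omega}$. Therefore $\kappa_j\le E_0|\xi_j-1|^2\le8\Omega^2e^{2/\Omega}h_j$, and
$$\kappa\le8H\Omega^2+CT^2. \tag{8}$$

Define the generating function
$$F(z)=\prod_j\{m_j+z(\xi_j-m_j)\}=\sum_lF_lz^l .$$
Each $F_l$ has degree at most $l$ in $Z$, and $F(1)=e^{i\omega\Lambda}$.

Let $|z|=R:=e^{1/T}$. The squared modulus of the $j$th factor has $P_0$-mean $1+(R^2-1)\kappa_j$. Because $|\xi_j|=1$, this squared modulus is a constant plus $2\operatorname{Re}\{\overline{(1-z)m_j}\,z\xi_j\}$. Since $|\xi_j-1|\le2\Omega\rho_j$, (5) shows that its means under $P_1$ and $P_0$ differ by at most $C|1-z|\Omega h_j$. Multiplying over $j$ under each $P_y$, we get
$$\|F(z)\|\le\exp\{(R^2-1)\kappa/2+M|1-z^{-1}|\},\qquad M=CT^2. \tag{9}$$

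We cancel the last term by averaging over the truncation degree. Following Ingham's construction [7], set
$$q(\zeta)=\prod_{l=1}^{\lceil2M\rceil}\frac{1+\zeta+\dots+\zeta^{n_l-1}}{n_l}=\sum_{l=0}^{d_0}q_l\zeta^l,\qquad n_l=\lceil2eM/l\rceil .$$
Then $q(1)=1$ and $d_0\le CT^2\log T\le d$. For $|\zeta|\le1$, the $l$th factor has modulus at most $\min\{1,2/(n_l|1-\zeta|)\}$. This is at most $1/e$ when $l\le M|1-\zeta|$. Hence
$$|q(\zeta)|\le e^{1-M|1-\zeta|}. \tag{10}$$

Take $G=\sum_lq_l\sum_{l'\le d-d_0+l}F_{l'}$, which has degree at most $d$. Expanding $1/(z-1)$ in powers of $1/z$ shows that
$$F(1)-G=\frac1{2\pi i}\oint_{|z|=R}\frac{F(z)\,q(1/z)}{z^{d-d_0+1}(z-1)}\,dz .$$
We have $R-1\ge1/T$, $(R^2-1)/2\le1/T+C/T^2$ and $\kappa\le CT^3$. So (9) and (10) give
$$\|F(1)-G\|\le eT\exp\{-(d-d_0-\kappa)/T+CT\}.$$
By (7) and (8), $d-d_0-\kappa\ge(C_0-C)T^2\log T$. A large enough $C_0$ completes the proof. $\square$

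**Lemma 5 (Removing high frequencies).** *For $\omega_0\ge0$, let $\chi(\omega)=\exp\{-e^{-4\omega_0}(\cosh4\omega-1)\}$. For all real $x$,*
$$\Big|\sigma(x)-\frac12-\int_0^\infty\chi(\omega)\frac{\sin\omega x}{\sinh\pi\omega}\,d\omega\Big|\le Ce^{-\pi\omega_0-|x|/4}.$$

*Proof.* We use the classical identity
$$\int_0^\infty\frac{\sin\omega x}{\sinh\pi\omega}\,d\omega=\frac12\tanh\frac x2=\sigma(x)-\frac12.$$
It shows that the expression to be bounded equals
$$\frac1{2i}\int_{\mathbb R}\frac{1-\chi(\omega)}{\sinh\pi\omega}\,e^{i\omega x}\,d\omega .$$
Since $\chi(0)=1$, the integrand is holomorphic on the strip $|\operatorname{Im}\omega|\le1/4$. On this strip $\operatorname{Re}\cosh4\omega\ge0$, so
$$|1-\chi(\omega)|\le C\min\{1,e^{4(|\operatorname{Re}\omega|-\omega_0)}\}.$$
On the boundary of the strip, $|\sinh\pi\omega|\ge\frac12e^{\pi|\operatorname{Re}\omega|}$. Shift the contour to $\operatorname{Im}\omega=\pm1/4$, with the sign of $x$. Because $4>\pi$, the resulting integral is at most $Ce^{-\pi\omega_0-|x|/4}$. $\square$

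**Theorem 4 (Price of $d$-wise independence).** *Fix $\mu\in(0,1)$ and let $T=\frac32(\pi^2d)^{1/3}$. There are constants $c,C>0$, depending only on $\mu$, such that for all large $d$,*
$$cT^{-1}e^{-T}\le K_d(\mu)-1\le T^Ce^{-T}.$$
*In particular, the least $d$ with $K_d(\mu)\le1+\varepsilon$ is asymptotic to $\frac8{27\pi^2}\log^3(1/\varepsilon)$ as $\varepsilon\to0$.*

*Proof.* Let $\Delta=\min_{g\in\mathcal P_d}\|\eta-g\|^2$. By Pythagoras,
$$\frac{I_\infty(\mu)}{I_d(\mu)}-1=\frac{\Delta}{v^2I_d(\mu)},\qquad\frac s{1+s}\le vI_d(\mu)\le1, \tag{11}$$
with $s$ as in (3). Moreover $s\ge2vH$, because
$$s(Z_j)\ge r(Z_j)\ge v\sum_z\frac{(f_{1j}-f_{0j})^2}{f_{0j}+f_{1j}}\ge2vh_j.$$

*Step 1: approximation at a given bandwidth.* Suppose that (7) holds and $\Omega\ge\log T$. We claim that
$$\Delta\le CT^{2\pi}e^{-H-2\pi\Omega}+Ce^{-2T}. \tag{12}$$
Apply Lemma 5 with $\omega_0=\Omega-\log T$ and $x=\Lambda+\gamma$. By Lemma 3, the squared distance from $\eta$ to
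$$\frac12+\int_0^\infty\chi(\omega)\frac{\sin\omega(\Lambda+\gamma)}{\sinh\pi\omega}\,d\omega$$
is bounded by the right side of (12). Split this integral into three ranges.

- The range $\omega\le e^{-3T}$ contributes a function of norm at most $e^{-3T}\|\Lambda+\gamma\|\le CT^2e^{-3T}$.
- On $e^{-3T}\le\omega\le\Omega$, Lemma 4 puts each sine within $e^{-3T}$ of $\mathcal P_d$. The total weight is at most $CT$, so this part is within $CTe^{-3T}$ of $\mathcal P_d$.
- On $\omega\ge\Omega$ we have $\chi\le e^{1-T^4/2}$, so this part is bounded by $Ce^{-T^4/2}$.

This proves (12).

*Step 2: choice of bandwidth.* Put $T'=T-C_1\log T$ and $T''=T'-2\pi\log T$, where $C_1$ is a large constant.

If $H\le T''$, take $\Omega=(T'-H)/(2\pi)$, which lies in $[\log T,T]$. Since $H+\pi\Omega+\pi\Omega=T'$, the AM–GM inequality gives
$$8H\Omega^2\le\frac8{\pi^2}\Big(\frac{T'}3\Big)^3=d\Big(\frac{T'}T\Big)^3\le d-\frac{8C_1}{27\pi^2}T^2\log T .$$
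Thus (7) holds, and (12) gives $\Delta\le T^Ce^{-T}$.

If $H>T''$, choose a subpanel whose total $H'$ lies in $(T''-1,T'']$. This is possible because every $h_j<1$. Let $\eta'$ and $P'_t$ be the posterior mean and the laws for this subpanel. Then
$$\|\eta-\eta'\|^2\le E(Y-\eta')^2=\sum\frac{vP_0'P_1'}{P_\mu'}\le\sum\sqrt{P_0'P_1'}\le e^{-H'}.$$
Applying the previous case to $\eta'$ again gives $\Delta\le T^Ce^{-T}$.

*Step 3: the upper bound.* If $H\ge1$, then $s\ge2v$, and the bound follows from Step 2 and (11).

If $H<1$, then (7) holds with $\Omega=T$, so (12) gives $\Delta\le Ce^{-2T}$. By (11), this suffices when $s\ge e^{-T}$. When $s<e^{-T}$, (4) gives directly
$$I_\infty/I_d\le I_\infty/I_1\le(e^u-1)/u\le1+Ce^{-T},\qquad u=s/\mu_*.$$

*Step 4: a pool of many weak labelers.* For the lower bound, put $\theta=\sqrt{2T/3}$ and take $k$ labelers with $\alpha_j=\beta_j=(1+\theta/\sqrt k)/2$. Let $U=k^{-1/2}\sum_j(2Z_j-1)$. The projection of $\eta$ onto $\mathcal P_d$ is symmetric in the labels, so it is a polynomial in $U$ of degree at most $d$.

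Let $k\to\infty$ with $d$ fixed. Then $L=(2\theta+o(1))U$. Also $U$ converges in law, with all moments, to the density
$$\varphi_\theta(u)=\mu\varphi(u-\theta)+(1-\mu)\varphi(u+\theta)\ge2\sqrt v\,e^{-T/3}\varphi(u),$$
where $\varphi$ is the standard normal density.

Put $f(u)=\sigma(2\theta u+\gamma)$. The Gram matrix of $1,U,\dots,U^d$ converges to a nonsingular limit, and $E\eta^2$ and each $E[\eta U^l]$ converge as well. Therefore
$$\Delta\longrightarrow\min_{\deg g\le d}\int(f-g)^2\varphi_\theta\ \ge\ 2\sqrt v\,e^{-T/3}\,\|f_{>d}\|_\varphi^2, \tag{13}$$
where $f_{>d}$ is the part of the Hermite expansion of $f$ above degree $d$, and $\|\cdot\|_\varphi$ is the norm of $L^2(\varphi)$.

*Step 5: the Hermite tail.* Put $\nu=\sqrt d+\sqrt T$ and $\Gamma=\int f(u)e^{i\nu u}\varphi(u)\,du$. Our choice of $\theta$ gives $\pi\nu/(2\theta)=T/3+O(1)$.

Shift the contour to $\operatorname{Im}u=\pi/\theta$. On that line $|f|\le1$, so the shifted integral is $O(e^{-2T/3})$. The shift crosses exactly one pole of $f$, at $u_0=(i\pi-\gamma)/(2\theta)$, with residue $1/(2\theta)$. Since $u_0\to0$ as $T\to\infty$,
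$$|\Gamma|\ge\frac\pi\theta|\varphi(u_0)|e^{-\pi\nu/(2\theta)}-Ce^{-2T/3}\ge cT^{-1/2}e^{-T/3}.$$

On the other hand, $e^{i\nu u}=e^{-\nu^2/2}\sum_l(i\nu)^l\mathrm{He}_l(u)/l!$. By the Chernoff bound, its part of degree at most $d$ has squared norm
$$\Pr\{\mathrm{Poisson}(\nu^2)\le d\}\le e^{-(\nu-\sqrt d)^2}=e^{-T}.$$
Since $\|f\|_\varphi\le1$, Cauchy–Schwarz gives $|\Gamma|\le\|f_{>d}\|_\varphi+e^{-T/2}$. Hence $\|f_{>d}\|_\varphi^2\ge cT^{-1}e^{-2T/3}$. Together with (11) and (13), this gives $K_d(\mu)-1\ge cT^{-1}e^{-T}$.

The last assertion of the theorem follows from the two bounds, because $K_d(\mu)$ is nonincreasing in $d$. $\square$

## Appendix B. Comparison with Existing Literature

Our results touch three lines of work: prevalence estimation from noisy labels, information combining, and low-degree approximation.

The closest statistical work is HERO [1], whose setting and variance formulas we use. Vaz et al. [8] obtain minimax rates, and Chow [9] studies efficient estimation, when the entire class-conditional law transfers between samples. In $\mathcal M_d$ only its low-order marginals are known. Chen et al. [10] derive efficient estimators for one judge when gold labels are a random sample from the target population. Dorner et al. [11] prove a factor-two ceiling for a different comparison, between debiasing a judge of limited accuracy and using gold labels alone. The bias that dependence causes in latent class models is well known [12]. Recent remedies model the dependence [4] or require independence only between groups of labelers [13]. Theorem 1 applies the classical efficiency theory of moment restrictions [14], and neither score projection nor stratification is new. Our contribution is the sharp comparison over all labeler pools in Theorems 2–4.

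Abbe and Boix-Adserà [15, Lemma A.7] prove that $r(W,W')\le r(W)+r(W')$ for a uniform bit. They observe that their subadditivity theorem on graphs fails for non-uniform bits, and ask for a natural generalization. Lemma 2 gives a sharp form of their two-channel lemma for every prior; we do not treat graphs. At $\mu=1/2$ it strengthens their inequality to
$$r(W,W')\le\frac{r(W)+r(W')}{1+r(W)r(W')}.$$
Classical extremal results on information combining [16] concern Shannon information and symmetric channels. The extremal labelers here make errors in one direction only.

The quantity $\Delta$ in Theorem 4 is the gap between the low-degree minimum mean squared error of Schramm and Wein [17] and the unrestricted one. The link between limited independence and polynomial approximation is standard in pseudorandomness [18]. Fourier smoothing and low-degree expansion of products appear in [19, 20]. The principle behind Step 5, that the nearest complex singularity governs the decay of Hermite coefficients, goes back to Hille [21]. To our knowledge, the cube-root law for arbitrary panels and its constant $\frac32\pi^{2/3}$ are new.
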